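# Lower Bounds on the Size of Sampled Boltzmann Machine Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging Boltzmann machines over a tempered posterior can raise the test log-likelihood above that of the maximum-a-posteriori model by an amount proportional to the dimension $N$. This prediction concerns infinitely many models. Here we determine how much of it survives when only $M$ models are sampled. We consider spherical machines trained on data of fixed rank, with regularization weak enough for learning and away from the transition points. If the test point is no more aligned with the leading principal axes than the training data are, the best gain over all temperatures is $(\kappa+o(1))\ln M$ for $1\ll\ln M\ll N$, with an explicit $\kappa$. When $\kappa>0$, the optimal temperature is of order $(\ln M)/N$. Above the freezing temperature and for weak regularization, the infinite ensemble reaches an entropy bound that no predictor can exceed, but independent sampling reaches it only with more than $e^{N/4}$ models. A logarithmic bound relative to the posterior-mean machine also holds for binary spins and up to order $N$ data points, provided this machine has bounded norm.

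---

***Introduction.*** In disordered systems, averages are often carried by samples too rare to be observed. An empirical mean then differs from the true one until the number of samples is exponentially large, as the random energy model shows [1,2].

The same issue arises in ensemble learning. Tulinski, Fernandez-de-Cossio-Diaz, Cocco and Monasson [3] solved ensembles of spherical Boltzmann machines (BMs), trained on $K$ data points at temperature $T$, using $n=-K/T$ replicas. They found that the posterior predictive can beat the maximum-a-posteriori (MAP) model by an extensive margin. Their later work [4] recovers the solution with random matrices and evaluates both a single sampled model and the full posterior average. These are the cases $M=1$ and $M=\infty$ of an ensemble of $M$ models. Actual ensembles lie in between: the deep-network ensemble of [3] has 27 members.

Several works indicate that $M$ matters. Chatterjee and Diaconis [5] related the cost of importance sampling to a relative entropy. Agrawal and Domke [6] showed that Monte Carlo estimates of a posterior predictive can have an exponentially small signal-to-noise ratio. Wilson and Izmailov [7] suggested that a finite number of samples may favor the cold posteriors reported in [8]. These works do not determine whether a finite ensemble of BMs beats MAP once $T$ is tuned to its size.

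We answer this question here. The difficulty is that the optimal $T$ turns out to vanish with $N$. The replica number then diverges, and the gain lies below the $o(N)$ resolution of large-deviation theory. Our main technical result is that the replica predictions for log-likelihood ratios hold with an error $o(NT)+O(1)$, uniformly down to $T=0$.

We first give the gain of a finite ensemble and optimize it over $T$. We then identify infinite ensembles that cannot be improved, and count the samples they require. Lastly we turn to binary spins and large data sets. All proofs are in the Supplemental Material (SM).

***Model and finite ensembles.*** We rescale configurations to unit norm. A symmetric $N\times N$ matrix $J$ defines the density
$$p_J(\sigma)=\frac{e^{N\sigma^\top J\sigma/2}}{Z(J)},\qquad f(J)=\frac1N\ln Z(J),$$
with respect to the uniform probability on the sphere, or on $\{\pm N^{-1/2}\}^N$ for binary BMs. Given data $\xi^1,\dots,\xi^K$ and a regularization strength $\gamma$, set
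$$\Theta=\frac1\gamma\sum_k\xi^k\xi^{k\top},\qquad a=\operatorname{tr}\Theta=\frac K\gamma,\qquad \tau=\frac T\gamma .$$
The tempered posterior of [3] is
$$P_{\Theta,\tau}(J)\propto\exp\Big\{-\frac N\tau\Big[\frac14\operatorname{tr}J^2-\frac12\operatorname{tr}J\Theta+af(J)\Big]\Big\},\tag{1}$$
and its mode is the MAP model. For a test point $x$ and independent samples $J_1,\dots,J_M$ of (1), we define the gain
$$\Gamma_N(M,\tau)=\mathbb E\ln\Big[\frac1M\sum_{m=1}^Mp_{J_m}(x)\Big]-\ln p_{\rm MAP}(x).\tag{2}$$
Thus $\Gamma_N/N$ is the decrease in cross entropy at $x$.

Let $\theta_1\ge\dots\ge\theta_D$ be the nonzero eigenvalues of $\Theta$, and set $\theta_{D+1}=0$. We choose an eigenbasis in which $x=(x_1,\dots,x_{D+1},0,\dots,0)$. Our exact results use the following setting.

**Assumption (S).** The BM is spherical. The numbers $D$, $\theta_k$ and $x_k$ do not depend on $N$. Moreover $\theta_1>1$, and the root $\lambda>1$ of
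$$\sum_k(\theta_k-\lambda)_+=a\,(1-1/\lambda)\tag{3}$$
is not one of the $\theta_k$.

The condition $\theta_1>1$ says that the MAP model is magnetized along the data. The last condition removes the finitely many values of $\gamma$ at which the number $d=\#\{k:\theta_k>\lambda\}$ of magnetized modes changes.

Define
$$h(y)=(y-1-\ln y)\mathbf 1_{y>1},\qquad g(\nu,\tau)=\frac12\Big(\frac1\nu-1+\ln\nu\Big)+\frac\tau4(2\nu-\nu^2).$$
The intensive log marginal likelihood of [3,4] can be written as
$$\Phi(\Theta,\tau)=\sum_k\Big[\frac{\theta_k^2-(\theta_k-1/\nu)_+^2}{4\tau}+\frac{h(\theta_k\nu)}2\Big]-\frac a\tau\, g(\nu,\tau),\qquad \nu=\min\Big(\frac1\lambda,\frac1{\sqrt\tau}\Big).\tag{4}$$
The intensive log-likelihood of a typical model is
$$\ell(\Theta,\tau)=\frac12\sum_kx_k^2\Big[\min\Big(\theta_k,\frac1\nu\Big)+\tau\Big(\nu-\frac1{\theta_k}\Big)_+\Big]-g(\nu,\tau),\tag{5}$$
where the positive part is zero if $\theta_k=0$. When $\Theta$ is varied, $a$, $\lambda$ and the coordinates $x_k$ vary with it. Finally, let
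$$\Lambda(t)=\Phi(\Theta+t\tau xx^\top,\tau)-\Phi(\Theta,\tau)-t\,\ell(\Theta,0),\qquad
\Psi(r,\tau)=\inf_{0<t\le1}\frac{\Lambda(t)+(1-t)r}{t}.\tag{6}$$

**Theorem 1.** *Assume (S). For all $\delta,\tau_1>0$ there is a constant $C$ such that, for all $N\ge C$, $M\ge1$ and $0<\tau\le\tau_1$,*
$$\Big|\Gamma_N(M,\tau)-N\,\Psi\Big(\frac{\ln M}N,\tau\Big)\Big|\le\delta N\tau+C .\tag{7}$$

The proof is in SM Secs. B, D and E. The form of $\Psi$ is that of a random energy model. The error term is what allows us to treat small ensembles.

***Optimal finite ensemble.*** Let $\epsilon=\sum_{l>d}x_l^2$ be the weight of the test point outside the magnetized modes, and set
$$A=\frac{2\lambda-1}{4\lambda^2}-\frac12\sum_{k\le d}x_k^2\Big(\frac1\lambda-\frac1{\theta_k}\Big),\tag{8}$$
$$V=\frac{\epsilon^2}2+\frac{(\epsilon-1/\lambda)^2}{2(d+a/\lambda^2)}+\sum_{k\le d<l}x_k^2x_l^2\,\frac{\lambda-\theta_l}{\theta_k-\theta_l}.\tag{9}$$
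At low temperature, $A$ measures the mean loss of a sampled model relative to MAP, and $V>0$ measures the diversity between models.

One has $A\ge1/(4\lambda^2)$ as soon as
$$\sum_{k\le j}x_k^2\le\sum_{k\le j}\frac{\theta_k}a\qquad\text{for all }j\le d.\tag{10}$$
This says that $x$ is no more aligned with the leading principal axes than the average training point. It covers outliers, and it always holds when $D=1$.

**Theorem 2.** *Assume (S) and $A>0$, and let $\kappa=(V/2A-1)_+$.*

*(i) There is a constant $C$ such that $\Gamma_N(M,\tau)\le C(1+\ln M)$ for all $\tau>0$, whenever $N\ge C(1+\ln M)$.*

*(ii) If $N,M\to\infty$ with $\ln M=o(N)$, then*
$$\sup_{\tau>0}\Gamma_N(M,\tau)=(\kappa+o(1))\ln M .\tag{11}$$
*If $\kappa>0$, the temperatures that attain this gain up to $o(\ln M)$ are exactly those of the form*
$$T^*_M=(1+o(1))\,\frac{\gamma V}{2A^2}\,\frac{\ln M}N .\tag{12}$$

*(iii) In the same limit, let each $J_m$ be sampled at its own prescribed temperature, with arbitrary dependence between the samples. For every $\delta>0$, with probability tending to one,*
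$$\max_{m\le M}\ln\frac{p_{J_m}(x)}{p_{\rm MAP}(x)}\le\Big(\frac V{2A}+\delta\Big)\ln M .$$

See SM Sec. F. An extensive gain therefore requires exponentially many models. Part (iii) shows that a subexponential ensemble is not rescued by mixing temperatures, correlating the samples, or choosing their weights after seeing $x$. Equation (12) is a cold posterior effect caused by the ensemble size alone.

The sign of $A$ cannot be ignored. If $A<0$, a single model sampled at a small fixed $T$ already gains an extensive amount. This happens for $\theta=(80,10,10)$ and $x$ along the first axis.

***One-dimensional case.*** For data on a line, $1/\lambda=\nu=\sqrt{\gamma/K}$ at low temperature, and
$$\kappa=\frac{(\epsilon-\nu)_+\,(3\epsilon+\nu-4\epsilon\nu)}{2\nu\,(2\epsilon+\nu-2\epsilon\nu)} .\tag{13}$$
So $\kappa>0$ exactly when the test point lies farther from the line than the data generated by the MAP model. For the outlier of Fig. 4(a) in [3], with $K=1$, $\gamma=0.1$ and cosine similarity $0.1$, we obtain $\kappa\simeq1.30$ and $T_M^*\simeq1.74\,(\ln M)/N$.

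***Ensembles that cannot be improved.*** Let $q=x_{D+1}^2$ be the squared distance from $x$ to the span of the data. Consider a test distribution that is invariant under the rotations fixing the data, and whose projection on their span has a fixed bounded density. Every sequence of predictive densities $p_N$ then obeys the entropy bound
$$\limsup_{N\to\infty}\frac1N\mathbb E_x\ln p_N(x)\le-\frac12\mathbb E_x\ln q .\tag{14}$$
The next result shows that frozen ensembles reach this value point by point, without knowing the test distribution.

**Theorem 3.** *Assume (S) and $T\ge K/D$, and suppose that the $(D+1)$-th eigenvalue of $\Theta+\tau xx^\top$ exceeds $\sqrt\tau$. Then $N^{-1}\ln\mathbb E\,p_J(x)\to-\frac12\ln q$. For $M=\lceil e^{rN}\rceil$ independent samples, $N^{-1}\mathbb E\ln[M^{-1}\sum_mp_{J_m}(x)]$ has the same limit if*
$$r\ge r_c=\frac14+\frac12\ln\big(q\sqrt{T/\gamma}\big),\tag{15}$$
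*and a strictly smaller limit otherwise. One always has $r_c>1/4$.*

See SM Sec. G. For fixed data, $T$ and $q>0$, the eigenvalue condition holds for all small $\gamma$. In this regime the cross entropy predicted in [3] is the best possible, which accounts for the optimum $T^*\simeq K$ observed there for data on a line. Its cost is considerable: at the dimension $N=3072$ of CIFAR-10, $e^{N/4}$ exceeds $10^{333}$.

This cost is due to sampling, since a few well-chosen machines do almost as well. Let $\Pi$ project on the span of the data, fix $0<q_0<1$, and take
$$J_m=q_0^{-(m-1)/M}\,\Pi,\qquad m=1,\dots,M.\tag{16}$$
As $N\to\infty$, the intensive log-likelihood of this ensemble is within $(\ln q_0)^2/4M^2$ of $-\frac12\ln q$ for every $q\in[q_0,1]$.

***Binary spins and large data sets.*** The logarithmic limitation does not rely on an exact solution. In general it holds relative to the single machine with averaged couplings, $\bar J=\mathbb EJ$.

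**Theorem 4.** *For every $b>0$ there is a constant $C$ with the following property. Consider a spherical or binary BM, with any data and any temperature such that $K\le b\gamma N$ and $\|\bar J\|\le b$ in operator norm. Let $J_1,\dots,J_M$ each have the law (1), with arbitrary dependence. If $N\ge C(1+\ln M)$, then for every $x$,*
$$\mathbb E\max_{m\le M}\ln p_{J_m}(x)\le\ln p_{\bar J}(x)+C\ln M .\tag{17}$$

See SM Sec. C. Both hypotheses involving $b$ hold automatically when $K/\gamma\le b$.

***Perspectives.*** Under (S) and (10), the extensive advantage of ensembles over MAP comes entirely from exponentially rare models, and the optimal temperature of the infinite ensemble does not carry over to smaller ones. The constant $\kappa$ remains unknown for binary BMs, and for $K\propto N$ at fixed $\gamma$. Our theorems do not cover deep networks. Equation (12) nevertheless suggests an experiment for them: measuring whether the optimal temperature rises with $\ln M$.

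---

# Supplemental Material

## Notations

| Notation | Meaning |
|---|---|
| $\langle\cdot\rangle$ | Average over $\sigma\sim p_J$ |
| $G$, $\bar G$ | $G=\langle\sigma\sigma^\top\rangle=2\nabla f(J)$, and its posterior mean |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Operator and Frobenius norms |
| $\eta$ | $\Vert J-\bar J\Vert$ |
| $X$ | $\ln p_J(x)-\ln p_{\rm MAP}(x)$ |
| $\Lambda_N(t)$ | $\ln\mathbb E\,e^{tX}$ |
| $L$, $v$, $R$ | $\ln M$, $N\tau$, $D+1$ |

The letters $c$ and $C$ denote positive constants that may change from line to line.

## A. General properties of the posterior

**Concentration.** Since $f$ is convex, the potential of (1) has Hessian at least $N/2\tau$ for the Frobenius norm. The same is true for a product of $M$ copies. The Bakry–Émery criterion [9] gives
$$\operatorname{Var}\phi\le\frac{2\tau}N\,\mathbb E\|\nabla\phi\|_F^2,\qquad \mathbb E\,e^{\phi-\mathbb E\phi}\le e^{\tau\operatorname{Lip}(\phi)^2/N}.\tag{A1}$$
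A $\frac14$-net of the sphere yields $\mathbb P(\eta>u)\le2\cdot9^Ne^{-Nu^2/16\tau}$. Hence $\mathbb E\eta^k\le C_k\tau^{k/2}$.

We have $\nabla X=\frac N2(xx^\top-G)$, whose squared norm is at most $N^2/2$. Tilting (1) by $e^{tX}$, $t\ge0$, replaces $\Theta$ with $\Theta+t\tau xx^\top$. Therefore
$$0\le\Lambda_N''\le v,\qquad \mathbb E\max_{m\le M}X_m\le\Lambda_N'(0)+\sqrt{2vL}.\tag{A2}$$
The second inequality holds for arbitrarily dependent copies $X_m$ of $X$.

**Integration by parts.** For a locally Lipschitz field $F(J)$ of symmetric matrices, with $F$ and its derivative of polynomial growth,
$$\mathbb E\operatorname{tr}\big[F\,(J-\Theta+aG)\big]=\frac{2\tau}N\,\mathbb E\operatorname{div}F.\tag{A3}$$
Constant fields give
$$\bar J=\Theta-a\bar G.\tag{A4}$$
So $\bar J$ has operator norm at most $a$ and trace norm at most $2a$. Letting $\tau\to0$, the same bounds hold for $J_{\rm MAP}$.

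For $i\ne j$, the second derivative of the potential in the coordinate $J_{ij}$ is $\frac N\tau[1+aN\operatorname{Var}_{p_J}(\sigma_i\sigma_j)]$. The Cramér–Rao inequality gives
$$\operatorname{Var}J_{ij}\ge\frac{\tau/N}{1+aN\,\mathbb E\langle\sigma_i^2\sigma_j^2\rangle}.\tag{A5}$$
All of the above holds for both spherical and binary spins.

**Spherical integrals.** For $\mu\ge2\sqrt\tau$, let $\nu_\mu$ be the Stieltjes transform of the semicircle law of variance $\tau$, so that $\mu=1/\nu_\mu+\tau\nu_\mu$. We use the following theorem of Guionnet and Maïda [10]. Suppose that $\|J_N\|$ is bounded, that the spectral measure of $J_N$ tends to this semicircle law, and that its top eigenvalue tends to $\mu$. Then
$$f(J_N)\to g\big(\min(1,\nu_\mu),\tau\big).\tag{A6}$$
For $\tau=0$ the limiting measure is a point mass at zero, and the right side is $h(\mu)/2$.

We also need an elementary bound. Let $\omega$ have density proportional to $e^{-\sum_i\alpha_i\omega_i^2}$ on a unit sphere, with $\alpha_1=0$ and $\alpha_i\ge0$. Then
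$$\alpha_i\langle\omega_i^2\rangle\le C\tag{A7}$$
for a universal $C$. Indeed, condition on all coordinates other than $\omega_1,\omega_i$. The remaining angle has density proportional to $e^{-\alpha\sin^2\varphi}$, with $\alpha\sin^2\varphi=\alpha_i\omega_i^2$. For $\alpha\ge1$, the integrals of $e^{-\alpha\sin^2\varphi}$ and $\alpha\sin^2\varphi\,e^{-\alpha\sin^2\varphi}$ are both of order $\alpha^{-1/2}$. The case $\alpha\le1$ is immediate.

## B. Averages over $M$ models

**Lemma 1.** *Let $\Psi_N=\inf_{0<t\le1}[\Lambda_N(t)+(1-t)L]/t$. For a universal $C$,*
$$\Psi_N-C(1+v^{3/4})\le\Gamma_N\le\Psi_N .$$

*Proof.* The argument is a quantitative form of the usual one for random energy models [1,2,5]. The upper bound follows from $\sum_me^{X_m}\le(\sum_me^{tX_m})^{1/t}$ and Jensen's inequality. For $M=1$ it is an equality.

For $M\ge2$ the infimum is attained at some $t>0$. Set $k=t\Lambda_N'(t)-\Lambda_N(t)$. The derivative of the function being minimized is $(k-L)/t^2$. Hence $k\le L$, with equality if $t<1$, and in both cases $\Psi_N=\Lambda_N'(t)-k$.

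Under the tilt $e^{tX}$, the event $|X-\Lambda_N'(t)|\le2\sqrt v$ has probability at least $3/4$, by (A2). Its untilted probability $\pi$ thus satisfies
$$\pi\ge\tfrac34e^{-k-2\sqrt v},\qquad M\pi\ge\tfrac34e^{-2\sqrt v}.$$
By the Paley–Zygmund inequality, at least $M\pi/2$ samples realize this event with probability at least $e^{-2\sqrt v}/10$. In that case
$$\phi:=\ln\Big[\frac1M\sum_me^{X_m}\Big]\ge\Psi_N-4\sqrt v-1 .$$
On the product space, $\phi$ has the same Lipschitz bound as $X$. So (A1) gives $\mathbb P(\phi\ge\Gamma_N+u)\le e^{-u^2/2v}$ for $u\ge0$. Comparing the two estimates,
$$\Psi_N-\Gamma_N\le4\sqrt v+1+\sqrt{2v(2\sqrt v+\ln10)}.\qquad\square$$

## C. Sampled models versus the mean model

Since the energy is linear in $J$,
$$\mathbb E\ln p_J(x)=\ln p_{\bar J}(x)-\Delta,\qquad\Delta=\mathbb E\ln Z(J)-\ln Z(\bar J).$$

**Lemma 2.** *If $a\le bN$, $\|\bar J\|\le b$ and $N\ge C(b)$, then $\Delta\ge c(b)\,N\min(\tau,\sqrt\tau)$.*

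*Proof.* **Step 1: a bound for fair signs.** Let $Q$ be symmetric with zero diagonal, let $s$ be a vector of independent fair signs, and set $\beta=2+2\|Q\|$. We claim that
$$\ln\mathbb E_s\,e^{s^\top Qs/2}\ge\frac{3\|Q\|_F^2}{32\,\beta}.\tag{C1}$$
Split the indices into $S_1,S_2$ so that $\sum_{i\in S_2,j\in S_1}Q_{ij}^2\ge\|Q\|_F^2/4$. A random split achieves this on average.

We use the Gibbs variational principle with the following trial law. The signs in $S_1$ are fair. Given them, the signs in $S_2$ are independent with means $m_i=\tanh(u_i/\beta)$, where $u_i=\sum_{j\in S_1}Q_{ij}s_j$. The relative entropy is at most $\mathbb E\sum m_i^2$, and $m_i^2\le u_im_i/\beta$. The left side of (C1) is therefore at least
$$\mathbb E\sum_{i\in S_2}\Big[u_im_i-\Big(1+\frac{\|Q\|}2\Big)m_i^2\Big]\ge\frac12\sum_{i\in S_2}\mathbb E\,u_im_i .$$
Now $u\tanh(u/\beta)\ge u^2/\beta-u^4/3\beta^3$, while $\mathbb Eu_i^4\le3(\mathbb Eu_i^2)^2$ and $\mathbb Eu_i^2\le\beta^2/4$. So $\mathbb Eu_im_i\ge3\mathbb Eu_i^2/4\beta$, which proves (C1).

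**Step 2: decomposition of $p_{\bar J}$.** We write $p_{\bar J}$ as a mixture of components of the following kind. For $i$ in a set $S$, $\sqrt N\sigma_i=\rho_is_i$, with independent fair signs $s_i$ and fixed $\rho_i\in[\rho,2]$. The other coordinates are fixed. We require $\rho\ge c(b)$, and that the mean of $|S|$ over the mixture be at least $c(b)N$.

For spherical spins, work in an eigenbasis of $\bar J$ and set $S=\{i:\rho\le\sqrt N|\sigma_i|\le2\}$. Condition on all the $|\sigma_i|$ and on the signs outside $S$. At most $N/4$ indices have $\sqrt N|\sigma_i|>2$. The density of $u=\sqrt N\sigma_i$ is proportional to
$$(1-u^2/N)^{(N-3)/2}\,e^{\bar J_{ii}u^2/2}\int e^{(N-u^2)\,\omega^\top\bar J\omega/2}\,d\omega ,$$
where $\omega$ runs over the unit vectors with $\omega_i=0$. This density varies by a factor at most $e^{2b+1}$ on $[-1,1]$. Taking $\rho=e^{-2b-1}/4$, the mean of $|S|$ is at least $N/2$.

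For binary spins we use a Hubbard–Stratonovich decomposition, as in [11]. Set $\tilde J=\bar J+b\,\mathrm{Id}\succeq0$ and $\varphi=\sqrt N\tilde J\sigma+\tilde J^{1/2}z$, with $\sigma\sim p_{\bar J}$ and $z$ standard Gaussian. Given $\varphi$, the spins $\sqrt N\sigma_i$ are independent with means $\tanh\varphi_i$. Each is thus a fair sign with probability $1-\tanh|\varphi_i|\ge e^{-2|\varphi_i|}$, and is fixed otherwise. The mean of $|\varphi|^2$ is at most $(4b^2+2b)N$, so Jensen's inequality gives the required bound on $|S|$.

**Step 3: conclusion.** Let $H=J-\bar J$, so that $\Delta=\mathbb E\ln\int e^{N\sigma^\top H\sigma/2}\,p_{\bar J}$. On each component, the exponent is the sum of three terms:

- a term independent of $s$ and linear in $H$, whose posterior mean is zero;
- a term linear in $s$, which can only increase the integral, by the symmetry $s\to-s$;
- the term $s^\top Qs/2$, where $Q_{ij}=\rho_i\rho_jH_{ij}$ for $i\ne j$ in $S$, and $Q_{ii}=0$.

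Jensen's inequality over the mixture and (C1) give $\Delta\ge c\,\mathbb E[\|Q\|_F^2/(1+\|Q\|)]$. Here $\mathbb E$ also averages over the component, which is independent of $J$.

Let $n=|S|(|S|-1)$. Using (A5), $\sum_{ij}\sigma_i^2\sigma_j^2=1$ and Cauchy–Schwarz,
$$\sum_{i\ne j\in S}\operatorname{Var}J_{ij}\ge\frac\tau N\,\frac{n^2}{n+aN}\ge\frac{\tau n^2}{(1+b)N^3}.$$
Hence $\mathbb E\|Q\|_F^2\ge cN\tau$. On the other hand, $\|Q\|\le8\eta$ and $\|Q\|_F^2\le16N\eta^2$. A second use of Cauchy–Schwarz gives
$$\Delta\ge c\,\frac{(\mathbb E\|Q\|_F^2)^2}{\mathbb E\big[\|Q\|_F^2(1+\|Q\|)\big]}\ge\frac{c\,N\tau}{1+\sqrt\tau}.\qquad\square$$

**Proof of Theorem 4.** By (A2) and Lemma 2,
$$\mathbb E\max_m\ln p_{J_m}(x)-\ln p_{\bar J}(x)\le\sqrt{2vL}-c\sqrt v\,\min(\sqrt v,\sqrt N).$$
For $v\le N$ the right side is at most $L/2c$. For $v\ge N$ it is nonpositive as soon as $2L\le c^2N$. $\square$

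## D. Marginal likelihood at fixed temperature

From now on the spins are spherical. The result of this section is the formula of [3,4], and the large deviations involved are those of [12,13]. We include a derivation for completeness.

Let $W$ have density proportional to $e^{-N\operatorname{tr}W^2/4}$. The integral of (1), divided by the integral of its Gaussian factor, is
$$Y_N(\Theta,\tau)=e^{N\operatorname{tr}\Theta^2/4\tau}\;\mathbb E\,e^{-Naf(J)/\tau},\qquad J=\Theta+\sqrt\tau\,W .$$

**Lemma 3.** *For $\Theta\succeq0$ of rank at most $R$ with $\theta_1>1$, $N^{-1}\ln Y_N\to\Phi$, locally uniformly in the $\theta_k$ and in $\tau>0$.*

*Proof.* Let $\lambda_1$ be the top eigenvalue of $J$. Fix $\mu>2\sqrt\tau$ and write $\nu=\nu_\mu$. We first show that
$$\frac1N\ln\mathbb P(\lambda_1<\mu)\to-\sum_kI_k,\qquad I_k=\frac{(\theta_k-1/\nu)_+^2}{4\tau}-\frac{h(\theta_k\nu)}2 .\tag{D1}$$
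Let $J_2$ be the block of $J$ with indices larger than $R$, and let $b_k$ be the part of column $k$ below row $R$. Then $\lambda_1<\mu$ if and only if $J_2\prec\mu$ and $\zeta\prec\mu$, where
$$\zeta_{kl}=J_{kl}+b_k^\top(\mu-J_2)^{-1}b_l,\qquad k,l\le R.$$
Given $J_2\prec\mu$, the $\zeta_{kk}$ are independent, and for $u\ge0$,
$$\frac1N\ln\mathbb E\big[e^{Nu(\mu-\zeta_{kk})/2\tau}\,\big|\,J_2\big]=\frac{u^2+2u(\mu-\theta_k)}{4\tau}-\frac1{2N}\ln\det\big[1+u(\mu-J_2)^{-1}\big].$$
Take $u=\theta_k+\tau/\theta_k-\mu$ if $\theta_k>1/\nu$, and $u=0$ otherwise. The logarithmic potential of the semicircle law at $\mu$ is $\tau\nu_\mu^2/2-\ln\nu_\mu$. For a semicircular spectrum, the right side is then $-I_k$.

Deviations of the spectral measure have probability $e^{-cN^2}$ [14], and the log-determinant is lower semicontinuous in this measure. Chernoff's inequality therefore gives the upper bound in (D1).

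For the lower bound, restrict to typical $J_2$ and tilt by the product of the exponentials above. The $b_k$ remain independent centered Gaussian vectors. The matrix $\zeta$ tends in probability to a diagonal matrix, with entries $\mu$ when $u>0$ and $\theta_k+\tau\nu\le\mu$ otherwise. Hence $\mathbb P(\lambda_1<\mu+\delta)\ge e^{-N\sum I_k-o(N)}$ for every $\delta>0$. Continuity in $\mu$ completes the proof of (D1).

Next, $Nf(J)\ge\frac12\operatorname{tr}J$ by Jensen's inequality, so $e^{-Naf/\tau}$ has a bounded second moment. We may thus discard events of probability $e^{-CN}$ with $C$ large, and assume that $\|J\|$ is bounded and that the spectrum is close to the semicircle. By (A6), $f(J)$ is then close to a continuous nondecreasing function of $\lambda_1$.

Laplace's method and (D1) show that $N^{-1}\ln Y_N$ tends to the maximum of the expression in (4) over $0<\nu\le\min(1,\tau^{-1/2})$. Its derivative in $\nu$ is
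$$\frac{\tau-\nu^{-2}}{2\tau}\Big[\sum_k(\theta_k-1/\nu)_+-a(1-\nu)\Big].$$
The bracket is increasing and vanishes at $1/\lambda$, so the maximizer is the one stated in (4). The argument is unchanged along convergent sequences of parameters, which gives local uniformity. $\square$

Differentiating (4) at fixed $\nu$, as the envelope theorem allows, we get
$$\Lambda'(t)=\ell(\Theta+t\tau xx^\top,\tau)-\ell(\Theta,0).\tag{D2}$$

## E. Likelihood at vanishing temperature

**Lemma 4.** *Assume (S) and fix $t_1>0$. There are numbers $c_N$ such that, for every small $\delta>0$, all $\tau\le\tau_0(\delta)$, $N\ge N_0(\delta)$ and $0\le t\le t_1$,*
$$\mathbb E_{\Theta',\tau}\ln p_J(x)=N\ell(\Theta',\tau)+c_N+O(1+\delta N\tau),\qquad\Theta'=\Theta+t\tau xx^\top .$$
*The implied constant does not depend on $\delta$.*

*Proof.* We drop the prime. For small $\tau$, the integer $d$ is unchanged, and the gaps $\lambda-1$, $\theta_d-\lambda$ and $\lambda-\theta_{d+1}$ stay bounded below. We take $\delta$ much smaller than these gaps, $\tau\le\delta$ and $N\ge\delta^{-2}$.

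We work in an eigenbasis of $\Theta$ whose first $R$ vectors span a space containing $x$ and the range of $\Theta$. The posterior is invariant under sign changes of the basis vectors. So $\bar J$ is diagonal, and we call its entries $j_k$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $J$, and $G_i$ the corresponding eigenvalues of $G$. Set $\mu=\lambda_1$ and $\bar\mu=\mathbb E\mu$. By (A1) and (A7),
$$\operatorname{Var}\mu\le\frac{2\tau}N,\qquad0\preceq(\mu-J)G\preceq\frac CN .\tag{E1}$$

**Step 1: localization.** Set $J_*=\min(\Theta,\lambda)$ and $G_*=(\Theta-J_*)/a$. The matrix $G_*$ is positive semidefinite and supported on the top eigenspace of $J_*$. By (3), $\operatorname{tr}G_*=1-1/\lambda=h'(\lambda)$.

Both $\bar J$ and $J_*$ have bounded trace norm, so (A6) applies to them with variance zero. Convexity of $h$ gives, as $N\to\infty$,
$$f(\bar J)-f(J_*)\ge\tfrac12h'(\lambda)\big[\lambda_1(\bar J)-\lambda\big]-o(1)\ge\tfrac12\operatorname{tr}G_*(\bar J-J_*)-o(1).$$
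Averaging the inequality $f(J_*)\ge f(J)+\frac12\operatorname{tr}G(J_*-J)$ gives
$$f(J_*)-f(\bar J)\ge\tfrac12\operatorname{tr}\bar G(J_*-\bar J)-\tfrac12\mathbb E\eta .$$
Adding the two and using (A4), we find $\|\bar J-J_*\|_F^2\le a\,\mathbb E\eta+o(1)$.

For small $\tau_0$ and large $N_0$, it follows that $\|\bar J-J_*\|\le\delta/2$ and $|\bar\mu-\lambda|\le\delta$, and that
$$\mathcal E=\{\|J-J_*\|\le\delta\}$$
has probability at least $1-e^{-N}$. The quantities whose means we need have second moments polynomial in $N$, so the complement of $\mathcal E$ is negligible throughout.

**Step 2: mean couplings.** For $k\le R$ set $s_k=\sum_{i\ne k}\mathbb EJ_{ki}^2$. Each term is at most $\tau/N$, by (A1).

First apply (A3) to $F=\mu P-\frac12(PJ+JP)$, where $P=e_ke_k^\top$. Its divergence is $-N/2+O(1)$, and $\operatorname{tr}FG=O(1/N)$ by (E1). Also,
$$\operatorname{tr}F(J-\Theta)=(\mu-J_{kk})(J_{kk}-\theta_k)-\sum_{i\ne k}J_{ki}^2 .$$
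Since $\mu$ and $J_{kk}$ have variance $O(1/N)$, we obtain
$$(\bar\mu-j_k)(\theta_k-j_k)=\tau-s_k+O(1/N).\tag{E2}$$

Next take $i>R$, $\Omega=e_ke_i^\top-e_ie_k^\top$ and $F=J_{ki}[\Omega,J]$. The commutator is orthogonal to $J$ and to $G$. Moreover $\operatorname{tr}[\Omega,J]\Theta=2\theta_kJ_{ki}$ and $\operatorname{div}F=J_{ii}-J_{kk}$. So (A3) gives $\theta_k\mathbb EJ_{ki}^2=\frac\tau N(j_k-j_i)$. Summing over $i$,
$$\theta_ks_k=\tau j_k+O(1/N).\tag{E3}$$

For $k\le d$, these two relations give $(\theta_k-j_k)(\bar\mu-j_k-\tau/\theta_k)=O(1/N)$. The first factor is bounded below by Step 1.

For $d<k\le R$, we use (A5) in place of (E3). It gives $s_k\ge\tau-a\tau\bar G_{kk}-\tau/N$, and $a\bar G_{kk}=\theta_k-j_k\ge0$. So (E2) implies $(\bar\mu-j_k-\tau)(\theta_k-j_k)\le C/N$, where again the first factor is bounded below. Altogether,
$$j_k=\bar\mu-\frac\tau{\theta_k}+O(1/N)\quad(k\le d),\qquad j_k=\theta_k+O(1/N)\quad(d<k\le R).\tag{E4}$$
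From (A1), (A4) and (A5) we also get
$$\mathbb E\|J\|_F^2=N\tau+O(1),\qquad\mathbb E|\operatorname{tr}J|=O(1).\tag{E5}$$

**Step 3: partition function of a fixed $J\in\mathcal E$.** Work in the eigenbasis of $J$. Under the uniform measure, the vector $z$ of the last $N-d$ coordinates has density proportional to $(1-|z|^2)^{d/2-1}$ on the unit ball. Hence
$$Z(J)=C_{N,d}\;e^{N\mu/2}\prod_{i>d}(\mu-\lambda_i)^{-1/2}\;\mathbf E\,w(1-\Sigma),\qquad\sum_{i>d}G_i=\frac{\mathbf E\,\Sigma\,w(1-\Sigma)}{\mathbf E\,w(1-\Sigma)} .$$
Here $C_{N,d}$ does not depend on $J$, and $\mathbf E$ averages over independent standard Gaussians $n_i$ in
$$\Sigma=\sum_{i>d}\frac{n_i^2}{N(\mu-\lambda_i)},\qquad w(u)=\mathbf 1_{u>0}\,u^{d/2-1}\int_{\mathbb S^{d-1}}e^{-\frac{Nu}2\sum_{i\le d}(\mu-\lambda_i)\omega_i^2}\,d\omega .$$
The mean $\hat\nu=\mathbf E\Sigma$ equals $1/\lambda+O(\delta)$, so $\hat\nu\le1-2c$ for some $c>0$. The variance of $\Sigma$ is $O(1/N)$. By (A7), $|u\,(\ln w)'(u)|\le C$. Consequently,
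$$w(1-\Sigma)=w(1-\hat\nu)\big[1+O(|\Sigma-\hat\nu|)\big]\qquad\text{when }|\Sigma-\hat\nu|\le c.$$

The event $|\Sigma-\hat\nu|>c$ has exponentially small probability. Its contribution is exponentially small as well, by Hölder's inequality, because $w(u)\le Cu^{-1/2}$ on $(0,1]$ and the density of $\Sigma$ is at most $CN$. This is negligible compared with $w(1-\hat\nu)$, which is at least $cN^{-d/2}$, as one sees by restricting $\omega$ to a cap of radius $N^{-1/2}$ around the first axis.

Finally, $\ln w(1-\hat\nu)=O(1+N(\mu-\lambda_d))$. We conclude that
$$\sum_{i>d}G_i=\hat\nu+O(1/N),\tag{E6}$$
$$\ln Z=\ln C_{N,d}+\frac{N\mu}2-\frac12\sum_{i>d}\ln(\mu-\lambda_i)+O\big(1+N(\mu-\lambda_d)\big).\tag{E7}$$

**Step 4: top eigenvectors.** We write $\simeq$ for equality up to a term whose norm has expectation $O(\delta\tau+1/N)$ on $\mathcal E$. Decompose
$$J=\begin{pmatrix}J_1&B^\top\\B&J_2\end{pmatrix},$$
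with $J_1$ of size $d$. Let $B'$ consist of the first $R-d$ rows of $B$. Then $\mathbb E\|B\|^2=O(\tau)$ and $\mathbb E\|B'\|^2=O(\tau/N)$.

The mean of $B^\top B$ is diagonal by symmetry, and is given by (E3). Its entries have variance $O(\tau^2/N)$ by (A1). Hence
$$B^\top B\simeq\lambda\,\Xi,\qquad\Xi=\operatorname{diag}(\tau/\theta_k)_{k\le d}.$$
For $i\le d$, let $(y_i,z_i)$ be the unit eigenvector of $J$ associated with $\lambda_i$. On $\mathcal E$,
$$z_i=(\lambda_i-J_2)^{-1}By_i=By_i/\lambda+O(\delta\|B\|+\|B'\|).$$
Inserting this into $J_1y_i+B^\top z_i=\lambda_iy_i$ and $|y_i|^2+|z_i|^2=1$ gives
$$(J_1+\Xi)\,y_i\simeq\lambda_iy_i,\qquad y_i^\top(1+\Xi/\lambda)\,y_i\simeq1 .\tag{E8}$$

The vectors $y_1,\dots,y_d$ are orthonormal up to $O(\delta^2)$. The first relation in (E8) thus implies $\sum_{i\le d}\lambda_i\simeq\operatorname{tr}(J_1+\Xi)$. By (E4), the mean of the right side is $d\bar\mu+O(1/N)$. Since each $\lambda_i\le\mu$, we get
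$$\mu-\lambda_d\simeq0.\tag{E9}$$
By (E1), $G_i=O(1/N)$ for $i>d$. Multiplying the second relation in (E8) by $G_i$, summing over $i\le d$ and using (E6), we get
$$\sum_{k\le d}\Big(1+\frac\tau{\lambda\theta_k}\Big)G_{kk}\simeq1-\hat\nu .\tag{E10}$$

**Step 5: closing the equations.** On $\mathcal E$ we have $|\lambda_i|\le\delta$ for $i>R$. Expand in these eigenvalues to second order, with a remainder $O(\delta\lambda_i^2)$ for each. Using (E1) and (E5),
$$\mathbb E[\hat\nu;\mathcal E]\simeq\frac1{\bar\mu}+\frac\tau{\lambda^3},\qquad\frac1N\,\mathbb E\Big[\sum_{i>d}\ln(\mu-\lambda_i);\mathcal E\Big]\simeq\ln\bar\mu-\frac\tau{2\lambda^2}.\tag{E11}$$
Take the mean of (E10), and insert (A4), (E4) and (E11):
$$\sum_{k\le d}\Big(1+\frac\tau{\lambda\theta_k}\Big)\Big(\theta_k-\bar\mu+\frac\tau{\theta_k}\Big)-a\Big(1-\frac1{\bar\mu}-\frac\tau{\lambda^3}\Big)\simeq0 .$$
The derivative of the left side in $\bar\mu$ is at most $-1$. By (3), its value at $\bar\mu=\lambda+\tau/\lambda$ is $O(\tau^2)$. Therefore $\bar\mu\simeq\lambda+\tau/\lambda$.

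With this value, (E4) shows that $\frac12x^\top\bar Jx$ is the first term of (5), up to $O(\delta\tau+1/N)$. Equations (E7), (E9) and (E11) give
$$\frac{\mathbb E\ln Z-\ln C_{N,d}}N\simeq\frac{\bar\mu-\ln\bar\mu}2+\frac\tau{4\lambda^2}\simeq\frac12+g(1/\lambda,\tau).$$
This proves the lemma, with $c_N=-\ln C_{N,d}-N/2$. $\square$

**Proof of Theorem 1.** We show that, for all $\delta,\tau_1,t_1>0$ and $N$ large,
$$|\Lambda_N'(t)-N\Lambda'(t)|\le\delta N\tau+C\qquad(0\le t\le t_1,\ 0<\tau\le\tau_1).\tag{E12}$$

Letting $\tau\to0$ at fixed $N$ in Lemma 4 gives $\ln p_{\rm MAP}(x)=N\ell(\Theta,0)+c_N+O(1)$. The constant $c_N$ therefore cancels in $\Lambda_N'(t)=\mathbb E_{\Theta',\tau}X$. Together with (D2), this proves (E12) for $\tau\le\tau_0$.

For $\tau_0\le\tau\le\tau_1$, we use
$$\Lambda_N(t)=\ln Y_N(\Theta+t\tau xx^\top,\tau)-\ln Y_N(\Theta,\tau)-t\ln p_{\rm MAP}(x).$$
Step 1 gives $\|J_{\rm MAP}-J_*\|\to0$, so $N^{-1}\ln p_{\rm MAP}(x)\to\ell(\Theta,0)$ by (A6). Lemma 3 then shows that $\Lambda_N/N\to\Lambda$ uniformly. The functions $\Lambda_N'/N$ are $\tau_1$-Lipschitz by (A2), so they also converge uniformly. This completes the proof of (E12).

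Integrating (E12) gives $|\Lambda_N(t)-N\Lambda(t)|\le t(\delta N\tau+C)$. The theorem follows from Lemma 1, since $v^{3/4}\le\delta v+C(\delta)$. $\square$

## F. Optimization over the temperature

We first check the claim about (10). The weights $1/\lambda-1/\theta_k$, $k\le d$, are positive and nonincreasing in $k$. Summation by parts and (3) give
$$\sum_{k\le d}x_k^2\Big(\frac1\lambda-\frac1{\theta_k}\Big)\le\sum_{k\le d}\frac{\theta_k-\lambda}{a\lambda}=\frac1\lambda-\frac1{\lambda^2},$$
and hence $A\ge1/4\lambda^2$.

**Low temperatures.** For $\tau<\lambda^2$, (5) gives $\partial_\tau\ell=-A$. We next differentiate $\ell(\Theta+uxx^\top,0)$ at $u=0$. At fixed $\lambda$, the derivative is $\frac12\sum_{k,l}x_k^2x_l^2\,\phi[\theta_k,\theta_l]$, where $\phi[\cdot,\cdot]$ is the divided difference of $\phi=\min(\cdot,\lambda)$. This gives the first and last terms of (9). The middle term comes from
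$$\partial_\lambda\ell=\frac{1/\lambda-\epsilon}2,\qquad\frac{d\lambda}{du}=\frac{1/\lambda-\epsilon}{d+a/\lambda^2},$$
where the second identity follows from (3). Under (S), $\ell$ is smooth in $(u,\tau)$ near $(0,0)$. So (D2) gives, uniformly for bounded $t$,
$$\Lambda'(t)=\tau(-A+Vt)+O(\tau^2).\tag{F1}$$
With (E12) at $t=0$, this proves the statement made in the main text for $A<0$. From now on $A>0$.

**All temperatures.** In both the frozen and the unfrozen phase, differentiating (5) gives
$$-\partial_\tau\ell=\frac\nu2\Big[1-\frac\nu2-\sum_kx_k^2\Big(1-\frac1{\nu\theta_k}\Big)_+\Big].$$
The bracket decreases with $\nu$ and equals $2A\lambda$ at $\nu=1/\lambda$. Hence $-\partial_\tau\ell\ge A\lambda\nu$. By (E12), $\Lambda_N'(0)\le C-cv$ on any bounded range of $\tau$.

For large $\tau$ we use Lemma 2 with $b=a$. Since $|\ln p_J|\le N\|J\|$, it gives $\Lambda_N'(0)\le2aN-cN\sqrt\tau$. Thus, for $N$ large and every $\tau>0$,
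$$\Lambda_N'(0)\le C-c\sqrt v\,\min(\sqrt v,\sqrt N).\tag{F2}$$

**Proof of Theorem 2.** Part (i) follows from (A2) and (F2), exactly as in the proof of Theorem 4.

Now let $L\to\infty$ with $L=o(N)$, and fix a large constant $C_1$. If $v\ge C_1L$, then (A2) and (F2) give $\Gamma_N<0$. If $v\le C_1L$, then $\tau\to0$, and (E12) and (F1) give
$$\Lambda_N(t)/t=v(-A+Vt/2)+o(L),\tag{F3}$$
uniformly in $v$ and in bounded $t$. By Lemma 1, $\Gamma_N=L\,\psi(v/L)+o(L)$, where
$$\psi(z)=\begin{cases}(V/2-A)\,z,&z\le2/V,\\ \sqrt{2Vz}-Az-1,&z\ge2/V.\end{cases}$$
The supremum of $\psi$ is $\kappa$. When $\kappa>0$, it is attained only at $z=V/2A^2$. Since $v=NT/\gamma$, this proves (ii).

For (iii), consider one sample at a time. If $v\ge C_1L$, then (A1) and (F2) give
$$\mathbb P(X>0)\le e^{-\Lambda_N'(0)^2/2v}\le M^{-2}.$$
If $v\le C_1L$, then $\Lambda_N(2A/V)=o(L)$ by (F3), and Markov's inequality gives
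$$\mathbb P\big(X>(V/2A+\delta)L\big)\le M^{-1-2A\delta/V+o(1)}.$$
A union bound over the $M$ samples concludes the proof. $\square$

## G. Entropy bound and frozen ensembles

**Proof of (14).** Under the uniform measure, the projection on the span of the data has density $c_{N,D}\,q^{(N-D-2)/2}$, with $\ln c_{N,D}=O(\ln N)$. Let $\pi$ be the density of this projection under the test distribution. Both laws are uniform given the projection. Gibbs' inequality then bounds $\mathbb E_x\ln p_N(x)$ by their relative entropy,
$$\int\pi\ln\pi-\ln c_{N,D}-\frac{N-D-2}2\,\mathbb E_x\ln q.\qquad\square$$

**Proof of Theorem 3.** Let $\Theta'=\Theta+\tau xx^\top$, restricted to the first $D+1$ coordinates. Its smallest eigenvalue is at most $\Theta'_{D+1,D+1}=\tau q$. The hypothesis thus implies $q\sqrt\tau>1$, that is, $r_c>1/4$. By interlacing, it also implies $\theta_D>\sqrt\tau$.

Equation (3) then shows that $\sqrt\tau\ge\lambda$ if and only if $a\le D\tau$, which is the condition $T\ge K/D$. For $\Theta'$ the criterion is $a+\tau\le(D+1)\tau$, which is the same. So $\nu=\tau^{-1/2}$ for both matrices, and (4) becomes
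$$\Phi(\Theta,\tau)=\frac14\Big(\frac a\tau-D\Big)(3+\ln\tau)-\frac12\sum_{k\le D}\ln\frac{\theta_k}\tau .$$
Passing to $\Theta'$ increases both $a/\tau$ and the rank by one, and $\det\Theta'=\tau q\prod_{k\le D}\theta_k$. Therefore
$$\Phi(\Theta',\tau)-\Phi(\Theta,\tau)=-\tfrac12\ln q .$$
By Lemma 3, this is the limit of $N^{-1}\ln\mathbb E\,p_J(x)$.

The function minimized in (6) has derivative $[t\Lambda'(t)-\Lambda(t)-r]/t^2$, whose numerator is nondecreasing. So $\Psi(r,\tau)=\Lambda(1)$ if $r\ge\Lambda'(1)-\Lambda(1)$, and $\Psi(r,\tau)<\Lambda(1)$ otherwise.

It remains to compute this threshold. From $\Theta'e_{D+1}=\tau x_{D+1}x$ we get $\tau x^\top\Theta'^{-1}x=1$. Hence (5) gives
$$\ell(\Theta',\tau)=\sqrt\tau-\tfrac12-g(\tau^{-1/2},\tau)=\tfrac14+\tfrac14\ln\tau .$$
By (D2), $\Lambda'(1)-\Lambda(1)=\frac14+\frac14\ln\tau+\frac12\ln q=r_c$. Theorem 1 concludes the proof. $\square$

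**The ensemble (16).** Write $J_m=\Pi/q_m$. By (A6),
$$\frac1N\ln p_{J_m}(x)\to\frac{1-q}{2q_m}-\frac{h(1/q_m)}2=-\frac12\ln q-\frac12\big(e^{-u}-1+u\big),\qquad u=\ln\frac{q_m}q .$$
For each $q\in[q_0,1]$ there is an $m$ with $0\le u\le|\ln q_0|/M$. For this member the loss is at most $u^2/4\le(\ln q_0)^2/4M^2$. Its weight $1/M$ in the ensemble does not contribute at order $N$. $\square$
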